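# On the Symmetrized Pearson Test for Normality of Autoregression: Exact Limits of Robustness to Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boldin found the limiting power of the symmetrized Pearson test for normality of a stationary AR($p$) sequence with unknown mean, under outliers of intensity $\gamma n^{-1/2}$ and smooth symmetric local alternatives with finite variance. We determine how far this result extends to observations recorded on a grid of step $h\le h_n\to0$. The autoregression parameters are estimated $n^{1/2}$-consistently, and validity is required uniformly in $h$ and in the mean.

For fixed cells and every coefficient vector $\beta$ we find a critical step $h_n^*(\beta)$. The limit law is unchanged if $h_n/h_n^*\to0$, and the size of the test tends to one if $h_n/h_n^*\to\infty$. The critical step has order $n^{-1/2}$ for rational $\beta$ and $n^{-1/(2\min(p+1,4))}$ for badly approximable $\beta$. If the cell boundaries are rationally independent and $n^{1/2}h_n\to\infty$, suitably chosen rounded Gaussian autoregressions reproduce the limit law of the cell frequencies under any given local alternative.

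If the boundaries are moved to the grid, symmetrization and scale estimation cancel the leading arithmetic effects. The limit law then holds for every $\beta$ when $h_n=o(n^{-1/8})$. No other vanishing nonrandom adjustment of the boundaries improves the exponent $1/8$.

**Key words:** autoregression, outliers, rounding, residuals, Pearson's chi-square test, local alternatives, robustness, Diophantine approximation.

**2020 Mathematics Subject Classification:** Primary 62G10; secondary 62M10, 62G30, 62G35, 11K38.

## 1. Introduction

Let $\{v_t\}$ be the stationary solution of
$$v_t-\mu=\beta_1(v_{t-1}-\mu)+\dots+\beta_p(v_{t-p}-\mu)+\varepsilon_t,\qquad t\in\mathbb Z.\tag{1.1}$$
The innovations are i.i.d. and centered, with finite variance and distribution function (d.f.) $G$. None of $G$, $\mu$ and $\beta=(\beta_1,\dots,\beta_p)^T$ is known. Throughout, $p\ge1$ is fixed and the characteristic roots lie inside the unit circle.

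Write $[x]_h=h\lceil x/h-1/2\rceil$ for the multiple of $h$ nearest to $x$, and put $[x]_0=x$. The data are
$$y_t=[\,v_t+z_t\xi_t\,]_h,\qquad t=1-p,\dots,n.\tag{1.2}$$
Here the $z_t$ are i.i.d. Bernoulli with parameter $\gamma_n=\min(1,\gamma n^{-1/2})$, and the outliers $\xi_t$ are i.i.d. with an arbitrary law $\Pi$. The sequences $\{v_t\}$, $\{z_t\}$, $\{\xi_t\}$ are independent. At $h=0$ this is the local form of the Martin–Yohai scheme [5] used in [1]–[4].

The hypothesis is $H_\Phi\colon G\in\{\Phi(x/\theta),\ \theta>0\}$. The local alternatives $H_{1n}(\rho)$ are
$$G(x)=A_n(x)=(1-\rho_n)\Phi(x/\theta_0)+\rho_nH(x),\qquad\rho_n=\min(1,\rho n^{-1/2}).\tag{1.3}$$

For $h=0$, Boldin and Petriev [4] studied Pearson tests in the zero-mean model. Boldin handled an unknown mean by symmetrizing the cells [2], and in [1] he found the local power of this test and proved its qualitative robustness to outliers. The underlying expansions are proved in [3].

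Qualitative robustness in Hampel's sense [6] covers rounding of all the observations as well as gross errors in a few. Our aim is to find the exact range of $h$ in which the main theorem of [1] remains true. The answer depends on the arithmetic of $\beta$. For example, when $p=1$ the critical step has order $n^{-1/2}$ at $\beta=1/2$ and $n^{-1/4}$ at $\beta=(\sqrt5-1)/2$. A small change of the cells raises it to $n^{-1/8}$ for every $\beta$, and this order is final.

Earlier work on rounding treats moments and Sheppard's corrections [7], [8], and parameter estimation in time series [9], [10]. Its effect on tests of fit for independent data was studied numerically in [11]. Diophantine conditions are known to govern the error in the central limit theorem for discrete summands [12], [13], and our Fourier estimates are in the spirit of [8] and [12]. Matching cells to the recording grid is an old device for independent observations. Residuals, however, do not lie on that grid, and here the device works through a cancellation special to the symmetrized test. We know of no published threshold for a residual test of fit with rounded data.

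Section 2 states the results, the main ones being Theorems 2.2–2.4. Section 3 contains the proofs.

## 2. Main results

### 2.1. Stochastic expansion of the residual e.d.f.

We keep the assumptions of [1] on the alternative.

**Condition (i).** $H$ has mean zero and finite variance.

**Condition (ii).** $H''$ exists and is bounded.

**Condition (iii).** $H$ is symmetric about zero.

Fix $\theta_0$, $H$, $\Pi$ and finite $R,\Gamma$, and let $h_n\to0$. The word *uniformly* refers to
$$\rho\le R,\qquad\gamma\le\Gamma,\qquad\mu\in\mathbb R,\qquad0\le h\le h_n.$$
Put $G_0(x)=\Phi(x/\theta_0)$, $g_0=G_0'$ and $\beta_0=-1$. For a trial value $\tau=(b,a)$ of $\tau_0=(\beta,\mu)$, let
$$\varepsilon_t(\tau)=y_t-a-\sum_{j=1}^pb_j(y_{t-j}-a),\qquad\eta=|b-\beta|+|a-\mu|.$$
Let $F(x,\tau)$ be the d.f. of $\varepsilon_t(\tau)$ when $\rho=\gamma=0$. It depends on $h$ and on the true parameters.

For an estimator $\hat\tau_n$, denote the corresponding value of $\eta$ by $\hat\eta_n$. As in [1], we mostly assume that
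$$n^{1/2}\hat\eta_n=O_P(1)\quad\text{uniformly}.\tag{2.1}$$
Rounding biases the usual estimators, so we record that this assumption can be met.

**Proposition 2.1.** *Under Conditions (i)–(ii), there is an estimator, computed from the data and $h$, that satisfies (2.1) with $h_n=1/\log n$. It does so locally uniformly in $\beta$.*

Let $\hat G_n$ and $G_n$ be the empirical d.f.'s (e.d.f.'s) of the residuals $\varepsilon_t(\hat\tau_n)$ and of the innovations $\varepsilon_t$, $1\le t\le n$. The outlier shift of [1] is
$$\Delta_0(x,\Pi)=\sum_{j=0}^p[\mathsf EG_0(x+\beta_j\xi_1)-G_0(x)].$$

**Theorem 2.1.** *Assume $H_{1n}(\rho)$ and Conditions (i)–(ii). Let $h_n\le n^{-1/8}$, and let $\hat\eta_n=o_P(n^{-1/8})$ uniformly. Then, uniformly,*
$$\sup_x\Big|n^{1/2}[\hat G_n(x)-G_n(x)]-n^{1/2}[F(x,\hat\tau_n)-G_0(x)]-\gamma\Delta_0(x,\Pi)\Big|=o_P(1).$$
*The conclusion is locally uniform in $\beta$ if the assumption on $\hat\eta_n$ is.*

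### 2.2. The symmetrized Pearson test with fixed cells

Take $0=x_0<x_1<\dots<x_m=\infty$ with $m>2$. The cells are
$$B_j=(x_{j-1},x_j]\cup(-x_j,-x_{j-1}].$$
Let $\hat{\boldsymbol\nu}=(\hat\nu_j)$ be the numbers of residuals in these cells. Put
$$\Psi(x,\theta)=2\Phi(x/\theta)-1,\qquad p_j(\theta)=\Psi(x_j,\theta)-\Psi(x_{j-1},\theta).$$
Let $\hat\theta_n$ maximize $\sum_j\hat\nu_j\log p_j(\theta)$, with an arbitrary positive value if there is no maximizer. At $h=0$ this gives the consistent root used in [1]. The statistic is
$$\hat\chi_n^2=\sum_{j=1}^m\frac{(\hat\nu_j-np_j(\hat\theta_n))^2}{np_j(\hat\theta_n)}.\tag{2.2}$$

Write $\mathbf p_0=\mathbf p(\theta_0)$ and $\mathbf P_0=\operatorname{diag}\mathbf p_0$. Let $\boldsymbol\alpha_0$ be the unit vector along $\mathbf P_0^{-1/2}\mathbf p'(\theta_0)$, and let $\mathbf E_m$ be the identity matrix. Let $\mathbf p_H$ and $\boldsymbol\delta(\Pi)$ be the vectors of increments of $H$ and of $\Delta_0(\cdot,\Pi)$ over the cells. Set
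$$\mathbf s(\rho,\gamma)=\rho(\mathbf p_H-\mathbf p_0)+\gamma\boldsymbol\delta(\Pi),\qquad\lambda^2=|(\mathbf E_m-\boldsymbol\alpha_0\boldsymbol\alpha_0^T)\mathbf P_0^{-1/2}\mathbf s(\rho,\gamma)|^2.$$

We call the test **valid up to $h_n$** if
$$\sup_x|\mathsf P(\hat\chi_n^2\le x)-F_{m-2}(x,\lambda^2)|\to0\quad\text{uniformly},\tag{2.3}$$
where $F_{m-2}(\cdot,\lambda^2)$ is the noncentral chi-square d.f. Theorem 2.2 of [1] gives this limit for $h=0$.

We say that the test **breaks down within $h_n$** if there are steps $0<h_n'\le h_n$ and means $\mu_n\in[0,h_n']$ along which
$$\hat\chi_n^2\to\infty\quad\text{in probability, although }\rho=\gamma=0.\tag{2.4}$$
We require (2.4) for every estimator with $n^{1/2}\hat\eta_n=O_P(1)$ along this sequence, and with any positive statistic in place of $\hat\theta_n$. The size of the test then tends to one.

Let $\|w\|$ be the Euclidean distance from $w$ to $\mathbb Z^p$, and put
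$$d(h)=h\max_{q\in\mathbb N}\frac1q\exp\Big(-\frac{\|q\beta\|^2}{h^2}\Big).$$
The function $d(h)/h$ is continuous and nondecreasing. The **critical step** $h_n^*=h_n^*(\beta)$ is the unique solution of
$$d(h)+h^4=n^{-1/2}.\tag{2.5}$$

**Theorem 2.2.** *Fix $\beta$ and the cells, and let $h_n\to0$.*

*(a) If $h_n/h_n^*\to0$, then under Conditions (i)–(iii) and (2.1) the test is valid up to $h_n$.*

*(b) If $h_n/h_n^*\to\infty$, the test breaks down within $h_n$.*

*Both statements also hold along subsequences.*

Recall that $\beta$ is *badly approximable* if $\inf_qq^{1/p}\|q\beta\|>0$. Let $\omega$ be the supremum of those $w$ for which $\|q\beta\|\le q^{-w}$ has infinitely many solutions $q$. Then $\omega=1/p$ for almost every $\beta$ [18].

**Corollary 2.1.** *Put $p_*=\min(p+1,4)$. For every $\beta$ there are $c,C>0$ such that*
$$cn^{-1/2}\le h_n^*\le Cn^{-1/(2p_*)}.$$
*We have $h_n^*\asymp n^{-1/2}$ exactly when $\beta\in\mathbb Q^p$. We have $h_n^*\asymp n^{-1/(2p_*)}$ if $\beta$ is badly approximable, and for $p\le3$ only then. In general,*
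$$\limsup_{n\to\infty}\frac{\log(1/h_n^*)}{\log n}=\max\Big(\frac18,\frac{\omega}{2+2\omega}\Big),$$
*where the right side is $1/2$ if $\omega=\infty$.*

The next example shows that changing the critical region does not remove the difficulty.

**Theorem 2.3.** *Assume Conditions (i)–(iii). Let $x_1,\dots,x_{m-1}$ be linearly independent over $\mathbb Q$, and let $n^{1/2}h_n\to\infty$. Take any rational point $\beta^\circ$ of the stationarity region and any $\mathbf t\in\mathbb R^m$ whose coordinates sum to zero.*

*There are coefficient vectors $\beta^{(n)}\to\beta^\circ$, steps $0<h_n'\le h_n$ and an integer $N\ne0$ with the following property. For any means $\mu_n$, any fixed $\rho,\gamma$, and any estimator with $n^{1/2}\hat\eta_n=O_P(1)$ along this sequence,*
$$n^{1/2}\Big(\frac{\hat{\boldsymbol\nu}}n-\mathbf p_0\Big)-\mathbf t\cos\frac{2\pi N\mu_n}{h_n'}\ \Rightarrow\ \mathbf N\big(\mathbf s(\rho,\gamma),\ \mathbf P_0-\mathbf p_0\mathbf p_0^T\big).$$
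*Here $\mathbf s$ is computed at $\beta^\circ$.*

Take $\mathbf t=\mathbf s(\rho,\gamma)$. Gaussian data with mean zero and no outliers then give the same limit law as the contaminated alternative with mean $h_n'/(4N)$. Hence no fixed critical region for $n^{1/2}(\hat{\boldsymbol\nu}/n-\mathbf p_0)$ whose boundary has limit probability zero can separate the two. With mean $h_n'/(2N)$, rounding cancels the alternative completely.

### 2.3. Cells on the grid

**Theorem 2.4.** *Let $\beta$ be any point of the stationarity region.*

*(a) Use the boundaries $[x_j]_h$ in place of $x_j$, $0<j<m$, both in $\hat\nu_j$ and in $p_j(\theta)$. Assume Conditions (i)–(iii). If $h_n=o(n^{-1/8})$ and $\hat\eta_n=o_P(n^{-1/8})$ uniformly, the test is valid up to $h_n$, with the same $\lambda^2$. Validity is locally uniform in $\beta$ if the assumption on $\hat\eta_n$ is.*

*(b) Let $h_n\to0$ and $n^{1/8}h_n\to\infty$. Use any nonrandom boundaries $x_j^{(n)}\to x_j$, which may depend on $h_n$, $\beta$ and $\theta_0$ but not on $\mu$. Then the test breaks down, with $h_n'=h_n$.*

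The reason for (a) is that rounding acts at all grid points as one and the same small random shift. Symmetrization removes its odd moments, and $\hat\theta_n$ absorbs its second moment.

Under Theorem 2.2(a) or 2.4(a), the test has the same limiting power $W(\rho,\gamma,\Pi)$ as in [1]. It therefore inherits the robustness bound (2.16) of that paper:
$$\sup_{\Pi,\rho}|W(\rho,\gamma,\Pi)-W(\rho,0,\Pi)|\le C\gamma.$$
Our negative results concern tests built on the cell frequencies. They do not apply to tests that use the full likelihood of the rounded data.

## 3. Proofs

Below, $c,C$ are positive constants, $\mathbf 1=(1,\dots,1)^T$, $e(z)=e^{2\pi iz}$ and $\varkappa=1-\beta^T\mathbf 1>0$. Put
$$X=X_t=(v_{t-1},\dots,v_{t-p})^T,\qquad Y=(y_{t-1},\dots,y_{t-p})^T,\qquad s(z)=z-\lfloor z\rfloor-\tfrac12.$$
The inequality $[v]_h\le w$ is equivalent to $v\le w-hs(w/h)$. In the absence of outliers it follows that
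$$\{\varepsilon_t(\tau)\le x\}=\{\varepsilon_t\le x+Z(x)\},\qquad Z(x)=Z_0(x)+Z_1,\tag{3.1}$$
where
$$Z_0(x)=\beta^T(Y-X)-h\,s\Big(\frac{x+a+b^T(Y-a\mathbf 1)}h\Big),$$
$$Z_1=(a-\mu)(1-b^T\mathbf 1)+(b-\beta)^T(Y-\mu\mathbf 1).$$
For $h=0$ we put $Z_0=0$. The variable $Z(x)$ is a function of $X$, so it is independent of $\varepsilon_t$. For $h,\eta\le1$,
$$|Z_0|\le Ch,\qquad|Z_1|\le C\eta(1+|X-\mu\mathbf 1|).\tag{3.2}$$

### 3.1. Proofs of Theorem 2.1 and Proposition 2.1

All estimates in this subsection are uniform, and also locally uniform in $\beta$.

*Mixing.* The densities $A_n'$ are uniformly bounded and Lipschitz, and have bounded variances. Splitting the integral at $|x|=2|w|^{-1/3}$ gives
$$\int|A_n'(x+w)-A_n'(x)|\,dx\le C|w|^{2/3}.$$
For $k\ge p$, the vector $X_k-\mu\mathbf 1$ is a sum of three independent terms: a unit triangular transform of $(\varepsilon_{k-1},\dots,\varepsilon_{k-p})$, a transform of $X_0-\mu\mathbf 1$ by a matrix of norm at most $Ce^{-ck}$, and a remainder. So the laws of $X_k$ started from $x$ and $x'$ differ in total variation by at most $C(e^{-ck}|x-x'|)^{2/3}$.

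Thus $V_t=(y_t,\dots,y_{t-p},\varepsilon_t)$ is absolutely regular with coefficients at most $Ce^{-ck}$ (compare [14]). In particular, sample means of bounded functions of $V_t$ have variance $O(1/n)$.

*Comparison with the Gaussian sequence.* Couple the $\varepsilon_t$ with i.i.d. $\varepsilon_t'\sim G_0$ so that $\mathsf P(\varepsilon_t\ne\varepsilon_t')\le\rho_n$ and $\mathsf E|\varepsilon_t-\varepsilon_t'|\le C\rho_n$. Then $\mathsf E|X-X'|\le C\rho_n$.

Replacing the last $p+1$ innovations in $(v_t,X)$ by Gaussian ones costs at most $(p+1)\rho_n$ in total variation. Replacing the others translates a nondegenerate Gaussian vector by an independent vector of expected length $O(\rho_n)$. This and Markov's inequality give
$$d_{TV}\big((v_t,X),(v_t',X')\big)=O(n^{-1/2}),\qquad\mathsf P(|X-\mu\mathbf 1|>\log n)=o(n^{-1/2}).\tag{3.3}$$

*Expectations.* Let $h,\eta\le n^{-1/8}$, and first let $\gamma=0$. By (3.1),
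$$\mathsf P(\varepsilon_t(\tau)\le x)-A_n(x)=\mathsf E[G_0(x+Z(x))-G_0(x)]+O(\rho_n\mathsf E|Z(x)|).$$
On $\{|X-\mu\mathbf 1|\le\log n\}$ the integrand is $O(n^{-1/8}\log n)$. By (3.3), the right side is therefore $F(x,\tau)-G_0(x)+o(n^{-1/2})$.

For general $\gamma$, condition on $z_t,\dots,z_{t-p}$. Two or more outliers occur with probability $O(1/n)$. If there is one, at lag $j$, then
$$|\varepsilon_t(\tau)-(\varepsilon_t-\beta_j\xi_{t-j})|\le C(h+\eta)(1+|X-\mu\mathbf 1|+|\xi_{t-j}|).$$
Since $A_n$ is Lipschitz, the conditional d.f. is $\mathsf EG_0(x+\beta_j\xi_1)+o(1)$. Hence, uniformly in $x$ and $\tau$,
$$\mathsf P(\varepsilon_t(\tau)\le x)-A_n(x)=F(x,\tau)-G_0(x)+\gamma n^{-1/2}\Delta_0(x,\Pi)+o(n^{-1/2}).\tag{3.4}$$

*Fluctuations.* The two set differences of $\{\varepsilon_t(\tau)\le x\}$ and $\{\varepsilon_t\le x\}$ have probability at most $Cn^{-1/8}$. They have the form $\{V_t\in S\}$, where $S$ is a difference of two half-spaces. Such sets form a Vapnik–Chervonenkis class.

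Split the indices into residue classes modulo $\lceil\log^2n\rceil$. By absolute regularity, each subsample is within total variation $o(1/n)$ of an i.i.d. sample of size $n'\asymp n/\log^2n$ [15]. For the latter, the relative Vapnik–Chervonenkis inequality [16, Theorem 5.1] gives, with probability at least $1-1/n$,
$$|\mathsf P_{n'}(S)-\mathsf P(S)|\le C\Big(\sqrt{\mathsf P(S)\log n/n'}+\log n/n'\Big)\quad\text{for all }S.$$
For our sets this is $o(n^{-1/2})$. A union bound over the residue classes, together with (3.4), proves Theorem 2.1. ∎

*Proof of Proposition 2.1.* Fix $w\in\mathbb R^{p+1}$. For $\rho=\gamma=0$, Poisson summation gives Sheppard's formula
$$\mathsf Ee^{i\sum w_jy_{t-j}}=\mathsf Ee^{i\sum w_jv_{t-j}}\prod_j\frac{\sin(hw_j/2)}{hw_j/2}+O(e^{-c/h^2}),$$
where a factor with $hw_j=0$ equals one. By (3.3), the alternative and the outliers change the left side by $O(n^{-1/2})$. Its empirical version has error $O_P(n^{-1/2})$.

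Let $\sigma_j$ be the Gaussian autocovariances. Dividing by the product gives $n^{1/2}$-consistent estimates of $e^{i\mu-\sigma_0/2}$ and of $e^{\sigma_j-\sigma_0}$, $1\le j\le p$. These yield such estimates of the $\sigma_j$, of $\beta$ through the Yule–Walker equations, and of $\mu$ modulo $2\pi$. Choose the representative nearest to the sample median, which is uniformly consistent for $\mu$. ∎

### 3.2. The distribution of a residual

Here $\rho=\gamma=0$, so $F(x,\tau)=\mathsf EG_0(x+Z(x))$. Put $T(x,\tau)=F(x,\tau)-F(-x,\tau)$.

For any random variable $Z$ with six moments, and $\theta^2=\theta_0^2+\mathsf EZ^2$,
$$\mathsf E[G_0(x+Z)-G_0(-x+Z)]=\Psi(x,\theta)+\frac{g_0'''(x)}{12}\big(\mathsf EZ^4-3(\mathsf EZ^2)^2\big)+O(\mathsf EZ^6).\tag{3.5}$$
Indeed, the integrand equals $G_0(x+Z)+G_0(x-Z)-1$, which is even in $Z$. Expand it by Taylor's formula and subtract the expansion for a centered normal variable with the same second moment.

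Let the $U_j$ be independent and uniform on $[-1/2,1/2]$. Define
$$\bar G(x)=\mathsf EG_0\Big(x+h\sum_{j=0}^p\beta_jU_j\Big),\qquad\theta_h^2=\theta_0^2+\frac{h^2}{12}\sum_{j=0}^p\beta_j^2.$$
The fourth cumulant of $U_j$ is $-1/120$. With $c_0=\sum_{j=0}^p\beta_j^4/(1440\,\theta_0^6)>0$, formula (3.5) gives
$$\bar G(x)-\bar G(-x)=\Psi(x,\theta_h)+c_0h^4x(x^2-3\theta_0^2)g_0(x)+O(h^6).\tag{3.6}$$

Next put $F^\circ(x,\tau)=\mathsf EG_0(x+Z_0(x))$. By (3.2),
$$F(x,\tau)=F^\circ(x,\tau)+g_0(x)\mathsf EZ_1+O(h\eta+\eta^2).$$
Since $g_0$ is even,
$$T(x,\tau)=F^\circ(x,\tau)-F^\circ(-x,\tau)+O(h\eta+\eta^2).\tag{3.7}$$

Let $h>0$. Let $f$ and $\Sigma$ be the density and the covariance matrix of $X-\mu\mathbf 1$, and put $K(w)=\exp(-2\pi^2w^T\Sigma w)$. Write $X=h(k-u)$ with $k\in\mathbb Z^p$ and $u\in[-1/2,1/2)^p$. Then $Y=hk$, and
$$F^\circ(x,\tau)=\int du\int_{\mathbb R/\mathbb Z}g_{x,u}\Big(\frac{x+a(1-b^T\mathbf 1)}h+z\Big)M_u(dz).\tag{3.8}$$
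Here $g_{x,u}(z)=G_0(x+h\beta^Tu-hs(z))$. The measure $M_u$ places mass $h^pf(h(k-u)-\mu\mathbf 1)$ at $b^Tk$ modulo 1, for each $k$. By Poisson summation,
$$\hat M_u(q):=\int e(qz)\,M_u(dz)=\sum_{l\in\mathbb Z^p}e\big((qb-l)^T(u+\mu\mathbf 1/h)\big)K\Big(\frac{qb-l}h\Big).\tag{3.9}$$
In particular, $M_u$ has mass $1+O(e^{-c/h^2})$.

Put $\hat g_{x,u}(q)=\int_0^1g_{x,u}(z)e(-qz)\,dz$. The definition of $\bar G$ and integration by parts give
$$\int\hat g_{x,u}(0)\,du=\bar G(x),\qquad\hat g_{x,u}(q)=\frac{h\,(g_0(x)+O(h))}{2\pi iq}\quad(q\ne0).\tag{3.10}$$

We use the Erdős–Turán inequality in the form of [17]. If $M,M'$ are probability measures on $\mathbb R/\mathbb Z$ and $M'$ has density at most 2, then for every $J>0$
$$\sup_{\text{arcs }I}|M(I)-M'(I)|\le C\Big(\frac1J+\sum_{1\le q\le J}\frac{|\hat M(q)-\hat M'(q)|}q\Big).\tag{3.11}$$
The function $g_{x,u}$ is monotone on $[0,1)$ with oscillation $O(h)$. So the integrals of any translate of it against $M$ and $M'$ differ by at most $Ch$ times the right side of (3.11).

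Define
$$D_b(h)=h\max_{q\ge1,\ l\in\mathbb Z^p}q^{-1}K\big((qb-l)/h\big).$$
For $h<1$, Dirichlet's theorem gives a $q\le h^{-p}$ with $\|qb\|\le\sqrt p\,h$. Also, $\Sigma$ is positive definite. Therefore
$$ch^{p+1}\le D_b(h)\le h,\qquad c\,d(ch)\le D_\beta(h)\le C\,d(Ch).\tag{3.12}$$

**Lemma 3.1.** *For small $h>0$ and all $x,\mu,\tau$, we have $|F^\circ(x,\tau)-\bar G(x)|\le CD_b(2h)$.*

*Proof.* Let $K_1$ be the minimum of $K$ on $[-1,1]^p$, and take $J=K_1h/D_b(h)$. Consider the points $w=(qb-l)/h$ with $1\le q\le J$.

No two pairs $(q,l)$, $(q',l')$ give points in the same unit cube. For $q=q'$ this holds because $h<1$. For $q>q'$, the pair $(q-q',l-l')$ would give $D_b(h)\ge hK_1/(q-q')>D_b(h)$.

Each point satisfies
$$q^{-1}K(w)=q^{-1}K(w/2)K(w)^{3/4}\le\frac{D_b(2h)}{2h}K(w)^{3/4}.$$
Summing over the unit cubes, we get $\sum_{q\le J}|\hat M_u(q)|/q\le CD_b(2h)/h$. Now apply (3.11) to the normalized $M_u$ and Lebesgue measure, and use (3.8) and $D_b(h)\le D_b(2h)$. The normalization error is negligible by (3.12). ∎

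### 3.3. Proofs of Theorems 2.2(a) and 2.4(a)

It suffices to consider sequences of parameters along which $\rho$, $\gamma$ and $\beta$ converge. In both theorems the boundaries in use tend to the original ones, and we denote them by $x_j$.

Let $\boldsymbol\pi(\tau)$ have components $T(x_j,\tau)-T(x_{j-1},\tau)$. Theorem 2.1 and the multinomial central limit theorem give
$$n^{1/2}\big(\hat{\boldsymbol\nu}/n-\boldsymbol\pi(\hat\tau_n)\big)\Rightarrow\mathbf N\big(\mathbf s(\rho,\gamma),\ \mathbf P_0-\mathbf p_0\mathbf p_0^T\big).\tag{3.13}$$

**Lemma 3.2.** *Suppose that (3.13) holds and that, for some random $\tilde\theta_n\to\theta_0$ in probability,*
$$T(x_j,\hat\tau_n)=\Psi(x_j,\tilde\theta_n)+o_P(n^{-1/2}),\qquad0<j<m.$$
*Then $\hat\chi_n^2$ has the limit law in (2.3).*

*Proof.* Let $\boldsymbol\pi$ be a probability vector near $\mathbf p_0$. The function $\sum\pi_j\log p_j(\theta)$ tends to $-\infty$ as $\theta\to0$ or $\theta\to\infty$. At $\boldsymbol\pi=\mathbf p_0$ it has a unique, nondegenerate maximum. So its maximizer $\theta(\boldsymbol\pi)$ is smooth in $\boldsymbol\pi$ and in the boundaries, and $\theta(\mathbf p(\theta))=\theta$.

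The smooth map
$$\mathcal R(\boldsymbol\pi)=\operatorname{diag}\big(\mathbf p(\theta(\boldsymbol\pi))\big)^{-1/2}\big(\boldsymbol\pi-\mathbf p(\theta(\boldsymbol\pi))\big)$$
vanishes on the curve $\mathbf p(\theta)$. By implicit differentiation, its derivative at $\mathbf p_0$ is $(\mathbf E_m-\boldsymbol\alpha_0\boldsymbol\alpha_0^T)\mathbf P_0^{-1/2}$. Now apply (3.13) to
$$\hat\chi_n^2=n\,|\mathcal R(\hat{\boldsymbol\nu}/n)-\mathcal R(\mathbf p(\tilde\theta_n))|^2.$$
The limiting normal vector has as covariance the projection orthogonal to $\boldsymbol\alpha_0$ and $(\sqrt{p_j(\theta_0)})_j$, which has rank $m-2$. Its mean lies in the range of this projection and has squared length $\lambda^2$. ∎

*Proof of Theorem 2.4(a).* The function $Z(x)$ has period $h$. Thus $Z(x)=Z(-x)=Z(0)$ for $x\in h\mathbb Z$. By (3.5) and (3.2), at all such points
$$T(x,\tau)=\Psi(x,\tilde\theta)+O\big((h+\eta)^4\big),\qquad\tilde\theta^2=\theta_0^2+\mathsf EZ(0)^2.$$
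The value $\tilde\theta$ does not depend on $x$. Substitute $\tau=\hat\tau_n$ and apply Lemma 3.2. ∎

*Proof of Theorem 2.2(a).* Since $(d(h)+h^4)/h$ is nondecreasing, (2.5) and (3.12) give $D_\beta(4h_n)+h_n^4=o(n^{-1/2})$. We transfer this bound to $|b-\beta|\le Ln^{-1/2}$, with $L$ fixed.

Fix $\epsilon>0$. In the definition of $D_b(h)$, terms with $q\ge hn^{1/2}/\epsilon$ are at most $\epsilon n^{-1/2}$. For the other terms, $w=(qb-l)/h$ and $w'=(q\beta-l)/h$ differ by at most $L/\epsilon$, so $K(w)\le C_{L,\epsilon}K(w'/2)$. Hence
$$D_b(h)\le\epsilon n^{-1/2}+C_{L,\epsilon}D_\beta(2h).$$
It follows that $D_b(2h)=o(n^{-1/2})$ uniformly in such $b$ and in $h\le h_n$. By (3.6), (3.7) and Lemma 3.1, the assumption of Lemma 3.2 holds with $\tilde\theta_n=\theta_h$. For $h=0$, (3.7) alone suffices. ∎

### 3.4. Proofs of Theorems 2.2(b) and 2.4(b)

Let $\rho=\gamma=0$. Angle brackets denote the average over $\mu\in[0,h]$.

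*Step 1: a linear lower bound for the statistic.* Let $\varphi_h$ be the density of $\mathbf N(0,\theta_h^2)$. For a function $S$ put
$$\mathcal L(S)=\sum_{j=1}^2(-1)^j\,\frac{S(x_j)-\Psi(x_j,\theta_h)}{x_j\varphi_h(x_j)}.$$
The derivative of $\mathcal L(\Psi(\cdot,\theta))$ with respect to $1/\theta$ is
$$2\theta_h\big(e^{-x_2^2\zeta/2}-e^{-x_1^2\zeta/2}\big),\qquad\zeta=\theta^{-2}-\theta_h^{-2}.$$
It has the sign of $-\zeta$. Thus $\mathcal L(\Psi(\cdot,\theta))\le0$ for every $\theta>0$.

Put $\hat T(x)=\hat G_n(x)-\hat G_n(-x)$. The Cauchy–Schwarz inequality gives $|\hat T(x_j)-\Psi(x_j,\hat\theta_n)|\le(\hat\chi_n^2/n)^{1/2}$. So, whatever $\hat\theta_n$ is,
$$\mathcal L(\hat T)\le C(\hat\chi_n^2/n)^{1/2}.\tag{3.14}$$
We study the population value $\Lambda(\mu)=\mathcal L(T(\cdot,\tau_0))$.

*Step 2: Fourier coefficients in the mean.* For each integer $N$, (3.8) and (3.9) yield
$$\big\langle e(-N\mu/h)F(x,\tau_0)\big\rangle=\sum_{q-l^T\mathbf 1=N}e(qx/h)\,K\Big(\frac{q\beta-l}h\Big)\int\hat g_{x,u}(q)\,e\big((q\beta-l)^Tu\big)\,du,\tag{3.15}$$
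where $q\in\mathbb Z$ and $l\in\mathbb Z^p$.

To justify this, first replace $g_{x,u}$ by its Fejér means and use $q\varkappa+(q\beta-l)^T\mathbf 1=q-l^T\mathbf 1$. The left side converges by dominated convergence, because $\varkappa\ne0$ and so the jumps of $g_{x,u}$ are avoided for almost every $\mu$. On the right,
$$q\beta-l=N\beta-(\mathbf E_p-\beta\mathbf 1^T)l,\qquad\det(\mathbf E_p-\beta\mathbf 1^T)=\varkappa\ne0.$$
These points run once through a translate of a fixed lattice. The series therefore converges absolutely, and the Fejér weights can be removed. Moreover, if one of the points is $o(1)$, all the others together contribute $O(e^{-c/h^2})$.

For $N=0$ this gives $\langle F(x,\tau_0)\rangle=\bar G(x)+O(e^{-c/h^2})$. By (3.6),
$$\langle\Lambda\rangle=c_0(x_2^2-x_1^2)h^4(1+o(1))\ge ch^4.\tag{3.16}$$
This also holds for the moving boundaries of Theorem 2.4(b).

For Theorem 2.2(b), let $(q,l)$ attain the maximum in $D_\beta(h_n)$. By (3.12), $|q\beta-l|\le Ch_n\sqrt{\log(1/h_n)}$. Choose $h=h_n'$ so that
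$$0\le1/h-1/h_n\le1/x_1,\qquad\sin(2\pi qx_1/h)=1.$$
Then $h/h_n=1+O(h_n)$, so $hq^{-1}K((q\beta-l)/h)\sim D_\beta(h_n)$. For $N=q-l^T\mathbf 1$, formulas (3.15) and (3.10) give
$$\big\langle e(-N\mu/h)\Lambda\big\rangle=\frac{D_\beta(h_n)}\pi\Big(\frac{\sin(2\pi qx_2/h)}{x_2}-\frac1{x_1}+o(1)\Big).$$
Here $N\ne0$, since for $N=0$ the only small lattice point comes from $(q,l)=(0,0)$. As $x_1<x_2$, we obtain $\langle|\Lambda|\rangle\ge cD_\beta(h_n)$.

Now $2\Lambda_+=|\Lambda|+\Lambda$. Thus in both theorems
$$\langle\Lambda_+\rangle\ge2r_n,\qquad n^{1/2}r_n\to\infty,\tag{3.17}$$
with $r_n=c(D_\beta(h_n)+h_n^4)$ in Theorem 2.2(b) and $r_n=ch_n^4$ in Theorem 2.4(b).

*Step 3: arbitrary estimators.* Put $L_n=(n^{1/2}r_n)^{1/3}$. Let $Q(\mu)$ be the probability that $\varepsilon_t(\tau_0)$ lies within $L_nn^{-1/2}(1+|Y-\mu\mathbf 1|)$ of one of $\pm x_1,\pm x_2$. We claim that
$$\langle Q\rangle\le CL_nn^{-1/2}.\tag{3.18}$$

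For $\mu\in[0,h]$, the event $(y_t,Y)=h(k_0,k)$ has probability at most $Ch^{p+1}e^{-ch^2|k|^2}$. On it, $\varepsilon_t(\tau_0)=hk_0-h\beta^Tk-\varkappa\mu$. The intervals $\{hk_0-\varkappa\mu:0\le\mu\le h\}$, $k_0\in\mathbb Z$, cover each point at most $\varkappa+1$ times. Averaging over $\mu$ and summing over $k_0$ therefore gives
$$\langle Q\rangle\le CL_nn^{-1/2}\sum_kh^pe^{-ch^2|k|^2}(1+h|k|),$$
which proves (3.18).

Hence $L_n\langle Q\rangle=o(r_n)$. By (3.17), for large $n$ there is $\mu_n\in[0,h]$ with
$$\Lambda(\mu_n)\ge r_n+L_nQ(\mu_n).\tag{3.19}$$
This choice does not involve the estimator.

We have $|\varepsilon_t(\hat\tau_n)-\varepsilon_t(\tau_0)|\le C\hat\eta_n(1+|Y-\mu\mathbf 1|)$ when $\hat\eta_n\le1$, and $C\hat\eta_n\le L_nn^{-1/2}$ with probability tending to one. By Markov's inequality and the variance bound of Section 3.1,
$$\mathcal L(\hat T)\ge\Lambda(\mu_n)-O_P(Q(\mu_n))-O_P(n^{-1/2}).$$
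The right side exceeds $r_n/2$ with probability tending to one. By (3.14), $\hat\chi_n^2\to\infty$ in probability. ∎

**Remark 3.1.** For rational or badly approximable $\beta$, the failure in Theorem 2.2(b) is not confined to special means. In these cases $D_\beta(2h)\asymp D_\beta(h)$ (see Section 3.6), so $|\Lambda|\le Cr_n$ by Lemma 3.1 and (3.6). Then (3.19) holds on an $h_n'$-periodic set of density at least $c$. By Lebesgue's density theorem, almost every $\mu$ lies in infinitely many of these sets. Thus (2.4) holds along a subsequence for almost every fixed mean.

### 3.5. Proof of Theorem 2.3

Write $\beta^\circ=l/q$, where $q$ is the least common denominator, and put $N=q-l^T\mathbf 1>0$. Let $\bar t_j=t_1+\dots+t_j$, and fix $A>\max_{j<m}|\bar t_j|/g_0(x_j)$. We may assume that $h_n\le n^{-1/2}\log n$.

By Kronecker's theorem, the flow $s\mapsto(qx_js)_{0<j<m}$ is minimal on the torus. It therefore visits any given ball in every sufficiently long time interval. So we can choose $h=h_n'\in[h_n/2,h_n]$ with
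$$Ag_0(x_j)\sin(2\pi qx_j/h)\to\bar t_j,\qquad0<j<m.$$
Put $\ell_n=n^{1/2}h\to\infty$. Choose $w_n\in\mathbb R^p$ with $K(w_n)=\pi qA/(2\ell_n)$, where $K$ is computed at $\beta^\circ$, and set
$$\beta^{(n)}=(l+hw_n)/q.$$
Here $|w_n|=O(\sqrt{\log\ell_n})$. Computing $K$ at $\beta^{(n)}$ instead changes $\log K(w_n)$ by $O(h|w_n|^3)=o(1)$.

Let $\eta\le Ln^{-1/2}$ with $L$ fixed. Then $w=(qb-l)/h=w_n+O(1/\ell_n)$, so $K(w)\sim K(w_n)$.

Consider (3.9) at frequencies $1\le r\le J=\log^2n$. For these, $r|b-\beta^\circ|\to0$. If $q\nmid r$, the coefficient is $O(e^{-c/h^2})$. If $r=kq$, its modulus is $K(w)^{k^2}+O(e^{-c/h^2})$.

Apply (3.11) to the normalized $M_u$ and the measure with density $1+2\operatorname{Re}[\hat M_u(q)e(-qz)]$. The resulting error in (3.8) is
$$O\big(h/J+hK(w)^4\big)=o(n^{-1/2}).$$
The phase of the remaining harmonic is
$$\frac{q(x+a(1-b^T\mathbf 1))}h+(qb-l)^T\Big(u+\frac{\mu\mathbf 1}h\Big)=\frac{qx+N\mu}h+o(1),$$
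because $|a-\mu|/h\to0$ and $qb-l\to0$. By (3.10),
$$F^\circ(x,\tau)=\bar G(x)+\frac{Ag_0(x)}{2n^{1/2}}\sin\frac{2\pi(qx+N\mu)}h+o(n^{-1/2}).$$
Since $h^2=o(n^{-1/2})$, relations (3.6) and (3.7) give
$$n^{1/2}\big[T(x_j,\tau)-\Psi(x_j,\theta_0)\big]=\bar t_j\cos(2\pi N\mu/h)+o(1),$$
uniformly in $\mu$ and in such $\tau$. The theorem now follows from (3.13). ∎

### 3.6. Proof of Corollary 2.1

As in (3.12), $ch^{p+1}\le d(h)\le h$, which gives the two bounds on $h_n^*$. If $\beta$ is rational, then $d(h)\asymp h$. Otherwise $d(h)/h\to0$, and so $n^{1/2}h_n^*\to\infty$.

Suppose that $\|q\beta\|\ge cq^{-w}$ for all $q$. Substituting $s=qh^{1/w}$ gives
$$d(h)\le h^{1+1/w}\sup_{s>0}s^{-1}e^{-c^2s^{-2w}}=Ch^{1+1/w}.$$
With $w=1/p$ this settles the badly approximable case. With $w>\omega$ it gives the upper bound on the limit superior.

In the other direction, $d(h)\ge h/(eq)$ whenever $\|q\beta\|\le h$. If $0<w<\omega$, this applies with $h=q^{-w}$ for infinitely many $q$. It gives $h_n^*\le q^{-w}$ at $n=\lceil e^2q^{2+2w}\rceil$. Together with $h_n^*\le n^{-1/8}$, this proves the lower bound on the limit superior.

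Finally, let $p\le3$ and $h_n^*\ge cn^{-1/(2p+2)}$ for all $n$. Then $\beta\notin\mathbb Q^p$, and by monotonicity $d(h)\le Ch^{p+1}$ for small $h$. Taking $h=\|q\beta\|$ whenever this is small yields $q\|q\beta\|^p\ge c$. Hence $\beta$ is badly approximable. ∎
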